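# Scaling Laws of SignSGD Below the Noise Floor: How Steep Can the Compute-Optimal Slope Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze one-pass signSGD in the power-law random features (PLRF) model with feature decay $\alpha$ and target decay $\beta$. Kim, Song and Yun (2026) used an ODE approximation to derive a risk formula whose noise term is a stationary floor. We show that, for $2\alpha<1$ and fewer steps than parameters, the true noise can be polynomially smaller. Outside an explicit wedge of parameters, we determine the compute-optimal slope for $2\alpha<1$ over all learning-rate rules. It is strictly steeper than the previously reported slope whenever $\beta>1/2$. For $2\alpha>1$ and $\beta>\alpha+1/2$, we show that a stable-decay schedule also gives a steeper slope than previously reported. All results concern the discrete algorithm with its random sketch, and use no ODE limit or deterministic equivalent.

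## 1 Introduction

Neural scaling laws describe how the loss falls as the model size $M$ and the number of steps $N$ grow (Kaplan et al., 2020). The PLRF model makes the exponents computable, and Paquette et al. (2024) mapped them for SGD.

Kim et al. (2026) did the same for signSGD, a standard proxy for Adam. For $2\alpha<1$, $\beta<\alpha+1/2$ and a constant learning rate $\gamma$, their formula is

$$
R\eqsim M^{-2\alpha+(1-2\beta)_+}+(\gamma M^\alpha N)^{-\frac{2(2\alpha+2\beta-1)}{2\alpha-2\beta+1}}+\gamma^2M^{2-2\alpha}. \tag{1}
$$

The last term is the noise at equilibrium. For smooth targets, however, a compute-optimal run has $N\ll M$ and ends before most modes equilibrate. This raises a question: *how steep is the compute-optimal slope once the noise is measured at the actual end of training?*

### 1.1 Our Contribution

1. **A corrected loss formula.** For $2\alpha<1$, the noise term in (1) must be multiplied by $(N/M)^{\min(1,\,2-4\alpha)}$. We prove matching upper and lower bounds on an explicit range of $N\ll M$ (Theorem 1).
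2. **Steeper, optimal slopes.** A larger constant learning rate improves the slope throughout Phase Ad and in most of Phase Ac. No schedule, even a data-dependent one, improves it further (Theorems 2 and 3).
3. **A gain from scheduling.** A stable-decay schedule improves the slope throughout Phase Bb (Theorem 4). Kim et al. left open whether scheduling helps outside a part of Phase Aa.

Put $p=\frac{2\alpha+2\beta-1}{2\alpha}$ and $\kappa=\min(1,4\alpha)$. Our upper and lower bounds on the slope do not meet in the wedge

$$
\mathcal W=\Big\{\tfrac13<\alpha<\tfrac12,\ \ p<\tfrac{2\alpha}{1-\alpha}\Big\}.
$$

**Table 1.** Slopes $\eta$ in $R\approx(MN)^{-\eta}$, with the phase names of Kim et al. The last three rows are strict improvements.

| Phase | Kim et al. | This paper | Optimal over all schedules |
|---|---|---|---|
| Ab outside $\mathcal W$: $\alpha<\frac12$, $p\le1$ | $\alpha p$ | $\alpha p$ | proved |
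| Ac outside $\mathcal W$: $\alpha<\frac12$, $1<p<2$ | $\frac{2\alpha}{2-2\alpha(1-1/p)}$ | $\frac{2\alpha}{2-\kappa(1-1/p)}$ | proved |
| Ad: $\alpha<\frac12$, $p\ge2$ | $\frac{2\alpha}{2-\alpha}$ | $\min\{\frac{\alpha}{1-\alpha},\frac{4\alpha}3\}$ | proved |
| Bb: $\alpha>\frac12$, $p>2$ | $1-\frac1{4\alpha+1}$ | $1-\frac1{2\alpha+2\min(\beta,2\alpha)}$ | open |

For example, the slope rises from $2/7$ to $1/3$ at $(\alpha,\beta)=(1/4,1)$, and from $4/5$ to $5/6$ at $(1,2)$.

### 1.2 Related Work

**Scaling Law Theory.** The model and the SGD baseline come from Paquette et al. (2024) and Lin et al. (2024). Ferbach et al. (2025) improve on SGD with momentum for $2\alpha>1$. Li et al. (2026) and Bordelon and Mori (2026) optimize SGD schedules in the presence of a fixed noise level. Lavie et al. (2026) study adaptive rescaling of the learning rate in a related solvable model.

**SignSGD Dynamics.** The closest work is Kim et al. (2026). The approximation and drift terms in Theorem 1 are theirs, as is the drift-normalization mechanism. Their ODE agrees with that of Xiao et al. (2024), who assume a spectrum bounded below. Wang et al. (2026) obtain schedule-optimal rates for an SDE model of signSGD with diagonal features, label noise and a summable spectrum. Paquette et al. (2026) compare signSGD with Muon in matrix regression at matched stationary floors. Neither of these last two settings involves a sketch.

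**Proof Techniques.** We borrow intrinsic time and the forgetting kernel from functional scaling laws (see Li et al., 2026), and step decay from Ge et al. (2019). Lower bounds for methods confined to a span go back at least to Warmuth and Vishwanathan (2005). The saturation in our lower bound parallels that of noiseless kernel regression (Cui et al., 2021).

## 2 Problem Setup

### 2.1 Notation

We write $|u|$ for the Euclidean norm, $\hat u=u/|u|$, and $|u|_H=|H^{1/2}u|$. The operator norm is $\|\cdot\|$ and the $L^r$ norm is $\|\cdot\|_r$. The symbols $\lesssim$ and $\eqsim$ hide constants independent of $M$, $N$ and the learning rates.

An event holds *w.h.p.* if, for every $D$, it fails with probability at most $M^{-D}$ for large $M$. We write $U\prec V$ if $U\le M^\varepsilon V$ w.h.p. for every $\varepsilon>0$. By Markov's inequality, this holds whenever $\|U\|_r\le C_rV$ for all $r$. Polynomially many such statements hold simultaneously. In proofs, $Z$ denotes an arbitrarily small fixed positive power of $M$.

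### 2.2 Model

Fix $\alpha>0$ with $\alpha\ne1/2$ and $2\alpha+2\beta>1$. Let $H=\operatorname{diag}(\lambda_i)_{i\le d}$ with $\lambda_i=i^{-2\alpha}$, and let $w^*_i=i^{-\beta}$. The sketch $S\in\mathbb R^{M\times d}$ has i.i.d. $\mathcal N(0,1/M)$ entries. Its rotation invariance makes diagonal $H$ no restriction. We assume $d\ge r_0M$ for a fixed $r_0>1$, and also $d\lesssim M$ when $2\alpha<1$.

The risk is $L(\theta)=|S^\top\theta-w^*|_H^2$.

**SignSGD.** Starting from $\theta_0=0$, with independent $x_k\sim\mathcal N(0,H)$,

$$
\theta_{k+1}=\theta_k-\gamma_k\operatorname{sign}\big(x_k\cdot(S^\top\theta_k-w^*)\big)\operatorname{sign}(Sx_k).
$$

### 2.3 Representation of the Result

Compute is $\mathfrak f=MN$. A slope $\eta$ is *attainable* if, for every $\varepsilon>0$, one can choose $N$ and the learning rates as functions of $M$ so that $L(\theta_N)\le\mathfrak f^{-\eta+\varepsilon}$ w.h.p. Besides $p$ and $\kappa$, we use

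$$
q=\tfrac1{2\alpha},\qquad \bar p=\min(p,2),\qquad \mathcal A=M^{-2\alpha\min(1,p)}.
$$

## 3 Analyzing the SignSGD

Let $\tau=\operatorname{tr}H$ and $\omega=\tau/M$. For $2\alpha<1$ we have $\tau\eqsim M^{1-2\alpha}$ and $\omega\eqsim M^{-2\alpha}\eqsim\lambda_d$. For $2\alpha>1$ we have $\omega\eqsim1/M$.

Write $x_k=H^{1/2}g_k$ with $g_k$ standard Gaussian. Let $b_j\sim\mathcal N(0,H)$ be the columns of $\sqrt M H^{1/2}S^\top$. The error $e_k=H^{1/2}(S^\top\theta_k-w^*)$ satisfies $L(\theta_k)=|e_k|^2$, and is almost surely nonzero because $d>M$. With $h_k=\gamma_k/\sqrt\omega$,

$$
e_{k+1}=e_k-h_k\operatorname{sign}(g_k\cdot e_k)\,\xi(g_k),\qquad \xi(g)=\frac{\sqrt\tau}M\sum_{j=1}^Mb_j\operatorname{sign}(b_j\cdot g). \tag{2}
$$

The Gaussian arcsine identity gives the mean direction

$$
F(e):=\mathbb E_g[\operatorname{sign}(g\cdot e)\xi(g)]=\frac{2\sqrt\tau}{\pi M}\sum_jb_j\arcsin(\hat b_j\cdot\hat e). \tag{3}
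$$

The effective learning rate $h_k/|e_k|$ is random. We avoid tracking it by fixing a deterministic envelope $\ell_k$. While $|e_k|\le\ell_k$, the effective rate is at least $h_k/\ell_k$, and the size of the noise does not depend on $e_k$.

**Proposition 1 (envelope bound).** *Fix $S$, deterministic $h_k\ge0$, and $r\ge2$. Suppose that $F(e)=B_e\hat e+P(e)$, where each $B_e$ is symmetric, commutes with a fixed $B\succeq0$, and satisfies $B_e\succeq B$. Put $U(t)=\exp(-tB)$ and*

$$
\mathcal B(t)=|U(t)e_0|,\qquad \mathcal P(t)=\sup_{e\ne0}|U(t)P(e)|,\qquad \mathcal K(t)=\big(\mathbb E_g|U(t)\xi(g)|^{2r}\big)^{1/r}.
$$

*Let $\ell_0,\dots,\ell_N>0$, $\mu_k=h_k/\ell_k$ and $t_n=\sum_{k<n}\mu_k$, and assume $\mu_k\|B\|\le1$. Define*

$$
\mathsf P_n=\sum_{k<n}h_k\mathcal P(t_n-t_{k+1}),\qquad \mathsf N_n^2=\sum_{k<n}h_k^2\mathcal K(t_n-t_{k+1}),\qquad E_n=\mathcal B(t_n)+\mathsf P_n+\mathsf N_n .
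$$

*Then*

$$
\Pr\big(|e_n|>\ell_n\text{ for some }n\le N\ \big|\ S\big)\le\sum_{n\le N}(C_rE_n/\ell_n)^{2r}.
$$

*Proof.* Let $\nu$ be the first $k$ with $|e_k|>\ell_k$. Fix $n$, and set $U_k=U(t_n-t_k)$ and $V_k=|U_ke_k|^2$. We have

$$
U_{k+1}^2B_e\succeq U_{k+1}^2B,\qquad U_{k+1}^2(I-2\mu_kB)\preceq U_k^2,\qquad |U_{k+1}e_k|\le3\sqrt{V_k}.
$$

For $k<\min(\nu,n)$ we also have $h_k/|e_k|\ge\mu_k$. Expanding the square in (2) therefore gives

$$
V_{k+1}\le V_k+6h_k\sqrt{V_k}\,\mathcal P(t_n-t_{k+1})+h_k^2|U_{k+1}\xi(g_k)|^2+Y_k .
$$

Here $Y_k$ is the centered cross term. It is a martingale difference with

$$
|Y_k|\le6h_k\sqrt{V_k}\,\Big(|U_{k+1}\xi(g_k)|+\mathcal K(t_n-t_{k+1})^{1/2}\Big).
$$

Let $w=\|\max_{k\le\min(\nu,n)}\sqrt{V_k}\|_{2r}$, which is finite because $\xi$ is bounded given $S$. The Burkholder–Davis–Gundy inequality bounds the $L^r$ norm of a martingale's maximum by $C_r$ times that of its square function. Together with Hölder's and Minkowski's inequalities, it bounds the maximum of the stopped sums of the $Y_k$ by $C_rw\mathsf N_n$ in $L^r$. Hence

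$$
w^2\le\mathcal B(t_n)^2+6w\mathsf P_n+\mathsf N_n^2+C_rw\mathsf N_n,
$$

so $w\le C_rE_n$. On $\{\nu=n\}$ we have $\sqrt{V_n}=|e_n|>\ell_n$. Apply Markov's inequality and sum over $n$. ∎

In particular, if $N\le M$ and $E_n/\ell_n\prec1/Z$ for each fixed $r$, uniformly in $n$, then $|e_N|\le\ell_N$ w.h.p.

**Staircase envelopes.** Both applications use $J\eqsim\log M$ epochs of length $m=\lceil N/J\rceil$, with $N\ge J^2$. Step $n$ lies in epoch $s=\lfloor n/m\rfloor$, so step $N$ lies in epoch $J-1$ or $J$. We arrange that $\mu_n=T_s/m\le1$, where $T_0\le1$ and $T_s\le T_{s+1}\le2T_s$. The $m$ steps before $n$ lie in epochs $s-1$ and $s$, and so

$$
1+t_n\ge\frac{1+T_s}2,\qquad t_n-t_{k+1}\ge\frac{T_s}{2m}\min(n-k-1,\,m). \tag{4}
$$

## 4 Main Results

### 4.1 Loss Formula for Constant Learning Rate

For $2\alpha<1$ and $N\le M$, define

$$
T_*=\min\{N^{2\alpha},\,N^{1/2}M^{2\alpha-1/2}\}=M^{2\alpha}(N/M)^{2\alpha/\kappa},
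$$

$$
\mathcal D(X)=\begin{cases}\min\{1,X^{-2p/(2-p)}\},&p<2,\\ \mathbf 1\{X\le1\},&p\ge2.\end{cases}
$$

**Theorem 1.** *Let $2\alpha<1$, $\delta>0$ and $M^\delta\le N\le M^{1-\delta}$. For any deterministic constant rate $\gamma>0$, put $X=\gamma M^\alpha N$ and*

$$
\mathcal N=\frac{X^2}{T_*^2}=\gamma^2M^{2-2\alpha}\Big(\frac NM\Big)^{\min(1,\,2-4\alpha)}.
$$

*For every $\varepsilon>0$, w.h.p.,*

$$
M^{-\varepsilon}\big[\mathcal A+\mathcal D(M^{\varepsilon}X)+\mathcal N\big]\le L(\theta_N)\le M^{\varepsilon}\big[\mathcal A+\mathcal D(M^{-\varepsilon}X)+\mathcal N+X^2M^{2\alpha-2}\big].
$$

*The last term is at most $\mathcal N$ when $T_*\le M^{1-\alpha}$. This holds if $N\le M^{(1-\alpha)/(2\alpha)}$, and hence always when $\alpha\le1/3$.*

**Comparison.** The terms $\mathcal A$ and $\mathcal D$ agree with (1). The noise term agrees with (1) at $N\eqsim M$ and is polynomially smaller before then.

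The discrepancy arises in the lower bound of Appendix E.3.4 of Kim et al. There, a factor of the form $1-\exp(-\text{rate}_i\cdot N)$ is replaced by a constant for every mode $i$. That factor is small for modes that have not equilibrated.

### 4.2 Compute-Optimal Result over All Learning Rates

Under any learning-rate rule, $\theta_N$ lies in the span of the vectors $\operatorname{sign}(Sx_k)$. Our lower bound holds on this whole span, so it also covers iterate averaging, weight decay and repeated passes over the $N$ samples.

**Theorem 2.** *Let $2\alpha<1$, $\delta,\varepsilon>0$ and $M^\delta\le N\le M^{1-\delta}$. W.h.p., simultaneously for all $c\in\mathbb R^N$,*

$$
L\Big(\sum_{k<N}c_k\operatorname{sign}(Sx_k)\Big)\ge M^{-\varepsilon}\Big[\mathcal A+\mathcal D(M^\varepsilon X)+\frac{X^2}{T_*^2}\Big],\qquad X=M^\alpha\sqrt N\,|c|.
$$

**Theorem 3.** *Let $2\alpha<1$, and set*

$$
\zeta=1-\kappa\,(1-1/\bar p)_+,\qquad \eta^\star=\frac{2\alpha\min(1,p)}{1+\zeta}.
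$$

1. *For every $N=N(M)\ge1$, every learning-rate rule and every $\varepsilon>0$, w.h.p. $L(\theta_N)\ge\mathfrak f^{-\eta^\star-\varepsilon}$.*
2. *If $(\alpha,\beta)\notin\mathcal W$, then $\eta^\star$ is attainable with a constant learning rate.*

Up to arbitrarily small powers, the optimal choices for $\beta>1/2$ are

$$
M^\star=\mathfrak f^{1/(1+\zeta)},\qquad \gamma^\star=M^{-1+(\kappa-2\alpha)(1-1/\bar p)}.
$$

Replacing $\kappa$ by $2\alpha$ recovers the values of Kim et al. Since $\kappa>2\alpha$, the slope, the model size and the learning rate are all strictly larger than theirs.

### 4.3 Effect of Stable-decay Scheduling

**Theorem 4.** *Let $2\alpha>1$, $\beta>\alpha+1/2$, $\delta,\varepsilon>0$ and $M^\delta\le N\le M^{1/(1+q)}$. There is a deterministic schedule, constant at first and then geometrically decaying, such that w.h.p.*

$$
L(\theta_N)\le M^\varepsilon\big(N^{-p}+M^{-1}N^{-(1-q)}+N^{-(3-q)}\big).
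$$

*Consequently, the slope $1-\frac1{2\alpha+2\min(\beta,2\alpha)}$ is attainable. By contrast, every deterministic constant rate has $L(\theta_N)\ge M^{-\varepsilon}N^{-2}$ with probability tending to one.*

This slope exceeds $\frac{4\alpha}{4\alpha+1}$ because $\min(\beta,2\alpha)>\alpha+1/2$.

## 5 Discussion: Where and Why Do the Slopes Improve?

The remarks in this section interpret the theorems and are not used in the proofs.

**Mechanisms.** For $2\alpha<1$, constant-rate SGD is stable only for rates up to order $1/\tau$. Our envelope ends at an effective rate of about $T_*/N$, which is far above $1/\tau$ when $N\ll M$. This is harmless because the effective rate starts small and the run ends before the slow modes fill with noise. For $2\alpha>1$, the floor $N^{-2}$ sits mostly in the fast modes, and the decay stage removes it.

**Comparison with SGD.** Let $2\alpha<1$ and $p>1$. Optimizing the SGD formula of Paquette et al. (2024) over stable constant rates gives the slope

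$$
\frac{2\alpha}{2-\kappa_0(1-1/p)},\qquad \kappa_0=\min(2\alpha,1-2\alpha).
$$

We have $\kappa\ge2\kappa_0$ and $2(1-1/\bar p)>1-1/p$. SignSGD therefore beats this slope everywhere in this region outside $\mathcal W$. That includes $\alpha<1/4$, where Kim et al. found no advantage.

## 6 Conclusion

For smooth targets, the stationary floor understates what signSGD can achieve. Measuring the noise at a finite horizon gives steeper slopes in Phases Ad and Bb and in most of Phase Ac. For $2\alpha<1$ outside $\mathcal W$, these slopes are optimal over all learning-rate rules.

## References

- B. Bordelon, F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.
- H. Cui, B. Loureiro, F. Krzakala, L. Zdeborová. Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. NeurIPS, 2021.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
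- D. Ferbach, K. Everett, G. Gidel, E. Paquette, C. Paquette. Dimension-adapted momentum outscales SGD. arXiv:2505.16098, 2025.
- R. Ge, S. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule. arXiv:1904.12838, 2019.
- J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.
- J. Kim, D. Song, C. Yun. Scaling laws of signSGD in linear regression: when does it outperform SGD? arXiv:2603.02069, 2026.
- I. Lavie, C. Lauditi, C. Pehlevan. A solvable model of adaptive learning rate rescaling. arXiv:2610.06701, 2026.
- B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, L. Wu. Optimal learning rate schedules under functional scaling laws. arXiv:2602.06797, 2026.
- L. Lin, J. Wu, S. Kakade, P. Bartlett, J. Lee. Scaling laws in linear regression: compute, parameters, and data. NeurIPS, 2024.
- E. Paquette, C. Paquette, L. Xiao, J. Pennington. 4+3 phases of compute-optimal neural scaling laws. NeurIPS, 2024.
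- E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, C. Paquette. Phases of Muon: when Muon eclipses signSGD. arXiv:2605.09552, 2026.
- J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
- Z. Wang, B. Li, J.-N. Wang, L. Wang, J. Wang, L. Wu. When and how signSGD outperforms SGD: a functional scaling law perspective. arXiv:2611.16560, 2026.
- M. Warmuth, S. V. N. Vishwanathan. Leaving the span. COLT, 2005.
- K. L. Xiao, N. Marshall, A. Agarwala, E. Paquette. Exact risk curves of signSGD in high dimensions. arXiv:2411.12135, 2024.

# Supplementary Materials

**Overview of Appendix.** Appendix A states the limitations. Appendix B contains the concentration estimates. Appendices C and D prove Theorems 1 and 2. Appendices E and F prove Theorems 3 and 4.

## A Limitation and Future Work

Our bounds carry factors $M^{\pm\varepsilon}$ and assume batch size one. Inside $\mathcal W$ we prove that no slope above $\eta^\star$ is attainable, but not that $\eta^\star$ is. The obstacle is that we bound the nonlinear part of the arcsine without using cancellation over time.

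In Phase Bb we have no matching compute lower bound. We make no claim about Phases Aa and Ba, or about SGD with a schedule.

## B Concentration for the Sketch

Throughout, $b\sim\mathcal N(0,H)$, and

$$
\bar\xi(g):=\mathbb E_S\,\xi(g)=\sqrt{2\tau/\pi}\;Hg/|g|_H .
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb E\frac{b_i^2}{|b|}\ge\frac{(\mathbb E|b_i|)^2}{\mathbb E|b|}\ge\frac{2\lambda_i}{\pi\sqrt\tau}. \tag{5}
$$

**Lemma 1.** *For fixed $r\ge2$, large $M$ and deterministic $u$,*

$$
\Big\|\frac{\sqrt\tau}{|b|}\Big\|_r\lesssim1,\quad \|u\cdot\hat b\|_r\lesssim\frac{|u|_H}{\sqrt\tau},\quad \|u\cdot\bar\xi\|_r\lesssim|Hu|,\quad \|u\cdot(\xi-\bar\xi)\|_r\lesssim\sqrt\omega\,|u|_H .
$$

*Proof.* For each $i\le d$, the variable $|b|^2$ dominates $\lambda_i\chi_i^2$. Take $i=d$ if $2\alpha<1$, and $i=\lceil2r\rceil$ otherwise. This gives the first bound. The next two follow by Cauchy–Schwarz.

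Given $g$, the last variable is $\sqrt\tau/M$ times a sum of $M$ independent centered variables. Each has subgaussian norm $\lesssim|u|_H$. ∎

**Lemma 2.** *Let $(y_j,z_j)_{j\le M}$ be i.i.d. pairs of vectors in separable Hilbert spaces, with $\mathbb Eyy^\top\preceq I$ and $\mathbb Ezz^\top\preceq I$. Suppose that $\||y|+|z|\|_r\le C_r\sqrt\Lambda$ for all $r$, where $1\lesssim\Lambda\lesssim M$. Then*

$$
\Big\|\frac1M\sum_jy_jz_j^\top-\mathbb Eyz^\top\Big\|\prec\sqrt{\Lambda/M}.
$$

*Proof.* We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.3.1) in the following form. Let $Q_j$ be independent centered matrices with $\|Q_j\|\le R$. Suppose $V_1=\sum\mathbb EQ_jQ_j^\top$ and $V_2=\sum\mathbb EQ_j^\top Q_j$ have norm at most $v$. Then, for $t\ge\sqrt v+R/3$,

$$
\Pr\Big(\Big\|\sum Q_j\Big\|>t\Big)\le4\Big(1+\frac{\operatorname{tr}V_1+\operatorname{tr}V_2}v\Big)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).
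$$

This bound is dimension-free, so it extends to Hilbert spaces through finite-dimensional projections.

Truncate $y_jz_j^\top$ to the event $|y_j|+|z_j|\le Z\sqrt\Lambda$. W.h.p. no summand changes, and the mean changes by less than any power of $1/M$. After centering, we may take $R=2Z^2\Lambda$ and $v=Z^2M\Lambda$, and the prefactor is polynomial in $M$. Choose $t=Z^3\sqrt{M\Lambda}$. ∎

**Lemma 3.** *Let $2\alpha<1$. Let $\psi$ be a measurable map from the unit sphere into the unit ball of a separable Hilbert space. Put*

$$
\Delta=\frac{\sqrt\tau}M\sum_j\big(b_j\psi(\hat b_j)^\top-\mathbb E\,b\psi(\hat b)^\top\big),\qquad \sigma(f)^2=\mathbb E\langle\psi(\hat b),f\rangle^2 .
$$

*Then, simultaneously for all $u$ and $f$,*

$$
|u^\top\Delta f|\prec\sqrt\omega\,\big(|u|_H|f|+\sqrt\tau\,|u|\,\sigma(f)\big).
$$

*Proof.* Let $\mathcal T=\mathbb E\psi\psi^\top$. For each dyadic $\rho\in[\lambda_d/\tau,4]$, apply Lemma 2 to

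$$
y=(H/\tau+\rho)^{-1/2}b/\sqrt\tau,\qquad z=(\mathcal T+\rho)^{-1/2}\psi(\hat b),\qquad \Lambda=1/\rho\lesssim M.
$$

For all unit $u,f$ and all these $\rho$, this gives

$$
|u^\top\Delta f|\prec\tau(\rho M)^{-1/2}\big(|u|_H^2/\tau+\rho\big)^{1/2}\big(\sigma(f)^2+\rho\big)^{1/2}.
$$

The number $|u|_H^2/\tau+\sigma(f)^2$ lies in $[\lambda_d/\tau,2]$. Choose $\rho$ comparable to it. The right side is then $\lesssim\sqrt{\omega\tau\rho}$, as claimed. ∎

## C Derivation of the Upper Bound in Theorem 1

**Goal.** For $2\alpha<1$, we estimate the three profiles in Proposition 1 and then choose an envelope.

Let $\varphi(y)=\arcsin y-y$. Split (3) using

$$
B_e=B=\frac{2\sqrt\tau}{\pi M}\sum_j\frac{b_jb_j^\top}{|b_j|},\qquad P(e)=\frac{2\sqrt\tau}{\pi M}\sum_jb_j\varphi(\hat b_j\cdot\hat e).
$$

### C.1 Drift, Noise and Nonlinear Terms

**Lemma 4.** *W.h.p. $\|B\|\lesssim1$. For $0\le t\le M^{2\alpha}$ and $\bar t=1+t$,*

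$$
\mathcal B(t)^2\prec\bar t^{-\bar p}+\mathcal A,\qquad \mathcal K(t)\prec\bar t^{\,q-2}+M^{1-4\alpha},\qquad \mathcal P(t)\prec\frac1{\tau\bar t}+\sqrt{\frac\omega{\bar t}}+M^{\alpha-1}.
$$

*For $\alpha\le1/4$, the term $\bar t^{\,q-2}$ may be dropped.*

*Proof.* **Smoothing.** By symmetry, $\bar B=\mathbb EB$ is diagonal. By (5) and Lemma 1, its entries are $\eqsim\lambda_i$. Lemma 3 with $\psi(\hat b)=\hat b$ gives, for all $u$ and $y$,

$$
|u^\top(B-\bar B)y|\prec\sqrt\omega\,(|u|_H|y|+|u||y|_H). \tag{6}
$$

Hence $\|B\|\lesssim1$. Taking $y=u$ and solving the resulting quadratic inequality gives $|u|_H^2\prec u^\top Bu+\omega|u|^2$.

Let $u=U(t)u_0$ with $|u_0|=1$. Then $|Bu|+u^\top Bu\lesssim1/\bar t$. Since $\omega\lesssim1/\bar t$, it follows that $|u|_H^2\prec1/\bar t$.

For any $v$, put $y=\bar B^{-1}v$. We have both $|u\cdot v|\le|u|_H|H^{-1/2}v|$ and $u\cdot v=u^\top By-u^\top(B-\bar B)y$. Using (6) and maximizing over $u_0$, we get, simultaneously for all $v$,

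$$
|U(t)v|\prec\frac{|H^{-1/2}v|}{\sqrt{\bar t}},\qquad |U(t)v|\prec\frac{|H^{-1}v|}{\bar t}+\sqrt\omega\,|H^{-1/2}v|. \tag{7}
$$

Split the coordinates at $i_0=\min(d,\lceil\bar t^{\,q}\rceil)$, so that $\lambda_{i_0}\eqsim1/\bar t$. On the tail we use only $\|U(t)\|\le1$.

**Drift.** The tail of $e_0$ has squared norm $\lesssim\bar t^{-p}$. Its head $v$ satisfies

$$
|H^{-1}v|^2=\sum_{i\le i_0}i^{2\alpha-2\beta}\prec1+\bar t^{\,2-p},\qquad \omega|H^{-1/2}v|^2\le\omega|w^*|^2\prec\mathcal A .
$$

The second bound in (7) gives the claim for $\mathcal B$.

**Noise.** Apply the second bound in (7) to the head of $\bar\xi$, and the first to the head of $\xi-\bar\xi$. Simultaneously for all $g\neq0$,

$$
|U(t)\xi|^2\prec\sum_{i\le i_0}\Big[\Big(\frac1{\bar t^2\lambda_i^2}+\frac\omega{\lambda_i}\Big)\bar\xi_i^2+\frac{(\xi_i-\bar\xi_i)^2}{\bar t\lambda_i}\Big]+\sum_{i>i_0}\xi_i^2 .
$$

Use Lemma 1, Minkowski's inequality and $\omega\lesssim\lambda_d$. Every $L^r$ norm of the right side over $(S,g)$ is then

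$$
\lesssim i_0\bar t^{-2}+\sum_{i_0<i\le d}\lambda_i^2\prec\bar t^{\,q-2}+M^{1-4\alpha}.
$$

Jensen's and Markov's inequalities transfer this bound to the conditional moment $\mathcal K(t)$. If $\alpha\le1/4$, then $\bar t^{\,q-2}\lesssim M^{1-4\alpha}$.

**Nonlinear term.** We have $\varphi(y)=\sum_{l\ge3\text{ odd}}c_ly^l$ with $c_l>0$ and $\sum c_l=\pi/2-1<1$. For unit $v$, set $\psi(v)=\bigoplus_l\sqrt{c_l}\,v^{\otimes l}$. Then $\varphi(\hat b\cdot\hat e)=\langle\psi(\hat b),\psi(\hat e)\rangle$, and by Lemma 1,

$$
\sigma(\psi(\hat e))^2\le\mathbb E(\hat b\cdot\hat e)^6\lesssim\tau^{-3}.
$$

Let $\bar P(e)=\mathbb E_SP(e)$, so that $P(e)-\bar P(e)=\frac2\pi\Delta\psi(\hat e)$. Lemma 3 with $u=U(t)u_0$ gives

$$
\sup_e|U(t)(P(e)-\bar P(e))|\prec\sqrt{\omega/\bar t}+\sqrt\omega/\tau .
$$

For the mean, let $\Phi(b)=\varphi(y)$ with $y=\hat b\cdot\hat e$. This function is bounded and locally Lipschitz away from the origin. Almost everywhere,

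$$
|\nabla\Phi|=\frac{1-\sqrt{1-y^2}}{|b|}\le\frac{y^2}{|b|}.
$$

Gaussian integration by parts gives $\mathbb E[b\Phi]=H\,\mathbb E\nabla\Phi$. By Lemma 1,

$$
|H^{-1/2}\bar P(e)|\le|H^{-1}\bar P(e)|\lesssim1/\tau .
$$

Apply the second bound in (7), and note that $\sqrt\omega/\tau\eqsim M^{\alpha-1}$. ∎

### C.2 Choice of the Envelope

Let $h=\gamma/\sqrt\omega$, so that $Nh\eqsim X$. Take $Z\le\tau$, and set

$$
Y=\frac XZ,\qquad T=\min\Big\{\frac{T_*}{Z^2},\ \frac{M^{1-\alpha}}{Z^2},\ \frac Y{\sqrt{\mathcal A}},\ \frac Y{\sqrt{\mathcal D(Y)}}\Big\},
$$

with the convention $1/0=\infty$. The last two entries ensure that

$$
t\big[(1+t)^{-\bar p/2}+\sqrt{\mathcal A}\big]\le2Y\qquad\text{for }0\le t\le T. \tag{8}
$$

Use the staircase with $J=\lceil\log_2M\rceil$, $T_s=2^{s-J}T$ and $\ell_n=mh/T_s$. Then $T_0\le1$, $t_N\le2T\le M^{2\alpha}$ and $\mu_n\le JN^{2\alpha-1}\to0$. Proposition 1 and Lemma 4 therefore apply.

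By (4), for each fixed $0\le a\le1$,

$$
\sum_{k<n}(1+t_n-t_{k+1})^{-a}\le\sum_{j=1}^N\Big(\frac{T_s\min(j,m)}{2m}\Big)^{-a}\prec NT_s^{-a}.
$$

Combining this with (4), (8) and Lemma 4 gives

$$
\frac{\mathcal B(t_n)}{\ell_n}\prec\frac1Z,\qquad \frac{\mathsf P_n}{\ell_n}\prec\frac1\tau+\sqrt{\omega T}+TM^{\alpha-1}\lesssim\frac1Z,\qquad \frac{\mathsf N_n^2}{\ell_n^2}\prec\frac{T^q+T^2M^{1-4\alpha}}N\lesssim\frac1{Z^2}.
$$

In the last estimate, $a=2-q$ lies in $(0,1)$ whenever $\alpha>1/4$.

Hence w.h.p. $|e_N|\le\ell_N\lesssim X/T$. By the definition of $T$,

$$
L(\theta_N)\lesssim Z^4\big[\mathcal N+X^2M^{2\alpha-2}+\mathcal A+\mathcal D(X/Z)\big].
$$

This is the upper bound of Theorem 1. The lower bound is Theorem 2 with $|c_k|=\gamma$. ∎

## D Derivation of the Lower Bound

**Goal.** We prove Theorem 2 one term at a time. None of the events below depends on $c$.

We use the following fact (Davidson and Szarek, 2001, Theorem II.13). An $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ has smallest singular value at least $\sqrt{n_1}-\sqrt{n_2}-t$, except with probability at most $\exp(-t^2/2)$.

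Let $\theta=\sum_kc_k\operatorname{sign}(Sx_k)$ and $v=c/\sqrt\omega$. Then

$$
L(\theta)=|e|^2,\qquad e=e_0+\sum_kv_k\xi(g_k),\qquad \sqrt N|v|\eqsim X .
$$

**Approximation term.** The kernel of $S$ is a uniformly random subspace of dimension $d-M\gtrsim d$. W.h.p. the projection of $w^*$ onto it has squared norm $\gtrsim|w^*|^2$. Thus, for every $\theta\in\mathbb R^M$,

$$
L(\theta)\ge\lambda_d|S^\top\theta-w^*|^2\gtrsim\lambda_d|w^*|^2\gtrsim\mathcal A. \tag{9}
$$

**Drift term.** For $1\le i_0\le d$, let $u$ be the normalized restriction of $e_0$ to the coordinates $i_0/2<i\le i_0$. Then $u\cdot e_0\ge C^{-1}i_0^{-\alpha p}$. Lemma 1 gives $|u\cdot\xi(g_k)|\prec i_0^{-2\alpha}$. Put $Y=Z^2X$. W.h.p., for all $i_0$,

$$
|e|\ge i_0^{-\alpha p}\big(C^{-1}-Z^{-1}Y\,i_0^{-\alpha(2-p)}\big).
$$

If $Y\le1$, take $i_0=1$. If $Y>1$ and $p<2$, take $i_0=\lceil Y^{1/(\alpha(2-p))}\rceil$. Should this exceed $d$, then $\mathcal D(Y)\lesssim d^{-2\alpha p}\lesssim\mathcal A$ and (9) applies. If $Y>1$ and $p\ge2$, then $\mathcal D(Y)=0$. In every case $L(\theta)\gtrsim\mathcal D(Y)$.

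**Noise term, bulk directions.** Let $G=[g_0,\dots,g_{N-1}]$. W.h.p. $G^\top G\succeq(d/4)I$. Also $|x_k|^2\eqsim\tau$ for all $k$ w.h.p., because $\||x_k|^2-\tau\|_r\lesssim\sqrt\tau$. Since $d\lambda_d\eqsim\tau$, the matrix $K=(\hat x_k\cdot\hat x_l)_{k,l}$ has smallest eigenvalue $\gtrsim1$.

Condition on such a $G$. Let $z_j=(\operatorname{sign}(b_j\cdot g_k))_{k<N}$, so that the $j$th coordinate of $\theta$ is $\sqrt\omega\,z_j\cdot v$. The Taylor coefficients of $\arcsin$ are nonnegative. With $\arcsin$ applied entrywise, the Schur product theorem gives

$$
\Gamma:=\mathbb E[z_jz_j^\top\mid G]=\tfrac2\pi\arcsin K\succeq\tfrac2\pi K .
$$

Apply Lemma 2 with both vectors equal to $\Gamma^{-1/2}z_j$ and $\Lambda=N$. Since $N\le M^{1-\delta}$, w.h.p. $|\theta|^2\ge\frac\tau2|\Gamma^{1/2}v|^2$ for all $v$.

Let $\Pi$ project onto the orthogonal complement of $x_0,\dots,x_{N-1},w^*$. Given $G$, the matrix $S\Pi$ is independent of the vectors $Sx_k$. Those vectors determine a subspace of dimension at most $N$ that contains every admissible $\theta$. On that subspace, $\sqrt M\,\Pi S^\top$ is a standard Gaussian matrix with at least $d-N-1$ rows. Hence $|\Pi S^\top\theta|\gtrsim|\theta|$ w.h.p., and

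$$
L(\theta)\ge\lambda_d|\Pi S^\top\theta|^2\gtrsim\omega\tau|\Gamma^{1/2}v|^2\gtrsim X^2M^{1-4\alpha}/N. \tag{10}
$$

**Noise term, leading directions.** Let $i_0=4N$. Let $Q$ restrict a vector to its first $i_0$ coordinates and then multiply it by $\lambda_{i_0}H^{-1}$. Then $\|Q\|\le1$, and

$$
Qe=Qe_0+\lambda_{i_0}G_{\le i_0}\tilde v+\sum_kv_k\,Q(\xi-\bar\xi)(g_k),\qquad \tilde v_k=\frac{\sqrt{2\tau/\pi}}{|x_k|}\,v_k .
$$

Here $G_{\le i_0}$ consists of the first $i_0$ rows of $G$, and $|\tilde v|\eqsim|v|$.

Given $G$, apply Lemma 2 to $(H^{-1/2}b_j)_{\le i_0}$ and $\Gamma^{-1/2}z_j$, with $\Lambda=N$. The last sum then has norm

$$
\prec\sqrt{\omega N\lambda_{i_0}}\,|\Gamma^{1/2}v|\le\sqrt{\omega\tau}\,|\Gamma^{1/2}v|\lesssim|e|,
$$

where the final step is (10).

Now project away from the deterministic vector $Qe_0$. This turns $G_{\le i_0}$ into a $(4N-1)\times N$ standard Gaussian matrix, whose smallest singular value is $\gtrsim\sqrt N$ w.h.p. Therefore $\lambda_{i_0}\sqrt N|v|\prec|e|$, that is,

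$$
X^2N^{-4\alpha}\prec L(\theta).
$$

Since $T_*^{-2}=\max(N^{-4\alpha},M^{1-4\alpha}/N)$, this and (10) complete the proof. ∎

## E Derivation of the Compute-Optimal Result

**Goal.** We prove Theorem 3.

Write $N=M^z$ and $a=2\alpha\min(1,p)=\eta^\star(1+\zeta)$, and fix a small $\delta>0$. For $z\le1$, the definition of $T_*$ gives

$$
\bar p\log_MT_*=a-\frac{2\alpha\bar p}\kappa(\zeta-z). \tag{11}
$$

**Lower bound.** If $z\ge\zeta-\delta$, then (9) gives $L\gtrsim M^{-a}\ge M^{-\delta}\mathfrak f^{-\eta^\star}$.

Suppose $\delta\le z\le\zeta-\delta$, and let $T=\max(1,T_*)$. If $M^\varepsilon X\le T^{1-\bar p/2}$, then $\mathcal D(M^\varepsilon X)\ge T^{-\bar p}$. Otherwise $X^2/T_*^2\ge M^{-2\varepsilon}T^{-\bar p}$. Theorem 2 thus gives $L\ge M^{-3\varepsilon}T^{-\bar p}$ on the whole span.

Because $2\alpha\bar p/\kappa\ge a\ge\eta^\star$, the right side of (11) is at most $\eta^\star(1+z)$. Hence $T^{-\bar p}\ge\mathfrak f^{-\eta^\star}$.

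If $z<\delta$, add unused samples until there are $\lceil M^\delta\rceil$ of them. This enlarges the span and costs a factor $M^{O(\delta)}$. As $\delta$ and $\varepsilon$ are arbitrary, part 1 follows.

**Upper bound.** Take $N=\lfloor M^{\zeta-\delta}\rfloor$, and choose $\gamma$ so that $X=M^\delta T_*^{1-\bar p/2}$. By (11),

$$
T_*^{-\bar p}\le M^{-a+O(\delta)},\qquad 1\le T_*\le M^{2\alpha/\max(1,\bar p)}.
$$

Outside $\mathcal W$, the last exponent is at most $1-\alpha$. Theorem 1 with $\varepsilon<\delta$ then gives

$$
L(\theta_N)\le M^{-a+O(\delta)}\le\mathfrak f^{-\eta^\star+O(\delta)}.\qquad∎
$$

## F Derivation for the Stable-decay Scheduling

**Goal.** We prove Theorem 4, where $0<q<1$ and $p>2$. The arcsine is no longer nearly linear in this regime, so we keep it inside $B_e$.

### F.1 Drift and Noise Terms

Let

$$
\bar F(e)=\mathbb E_SF(e)=\frac{2\sqrt\tau}\pi\,\mathbb E[b\arcsin(\hat b\cdot\hat e)].
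$$

Fix $i$ and write $\hat b\cdot\hat e=y+\hat b_i\hat e_i$. Averaging over the sign of $b_i$ gives

$$
\bar F_i(e)=\frac{\sqrt\tau}\pi\,\mathbb E\big[b_i\big(\arcsin(y+\hat b_i\hat e_i)-\arcsin(y-\hat b_i\hat e_i)\big)\big].
$$

This vanishes if $\hat e_i=0$. Since $\arcsin'\ge1$, (5) gives $\hat e_i\bar F_i(e)\ge\frac4{\pi^2}\lambda_i\hat e_i^2$. Hence $\bar F(e)=B_e\hat e$ for a diagonal matrix $B_e\succeq B:=\frac4{\pi^2}H$.

The remainder is $P(e)=\mathbb E_g[\operatorname{sign}(g\cdot e)(\xi-\bar\xi)(g)]$, so

$$
\mathcal P(t)^2\le\mathbb E_g|U(t)(\xi-\bar\xi)|^2 .
$$

Now $U(t)$ is deterministic and diagonal, and $\sum_i\lambda_i^aU(t)_{ii}^2\lesssim\bar t^{\,q-a}$ for each $a>q$, where $\bar t=1+t$. Lemma 1 and Minkowski's inequality give

$$
\mathcal B(t)^2\lesssim\bar t^{-p},\qquad \mathcal P(t)^2\prec\frac{\bar t^{\,q-1}}M,\qquad \mathcal K(t)\prec\bar t^{\,q-2}+\frac{\bar t^{\,q-1}}M. \tag{12}
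$$

### F.2 The Schedule

Put $\tilde p=\min(p,3-q)$ and $R_*=N^{-\tilde p}+M^{-1}N^{q-1}$. Use the staircase with

$$
J=\Big\lfloor\log_4\frac1{Z^6R_*}\Big\rfloor,\qquad T=\frac N{Z^2},\qquad T_s=\min(2^s,T),\qquad \ell_n=Z2^{-s}.
$$

Since $h_n=T_s\ell_n/m$, the learning rate is

$$
\gamma_n=\frac{Z\sqrt\omega}m\min\big(1,\ 2^{-\lfloor n/m\rfloor}T\big).
$$

Fix $n$ in epoch $s$. By (4) and (12), $\mathcal B(t_n)^2/\ell_n^2\lesssim Z^{-2}4^sT_s^{-p}$. We split $\mathsf P_n$ and $\mathsf N_n$ at $k=n-m$.

**Earlier steps.** For $k<n-m$ we have $h_k\le Z/m$ and $t_n-t_{k+1}\ge T_s/2$. Their contribution to $(\mathsf P_n^2+\mathsf N_n^2)/\ell_n^2$ is

$$
\prec4^s\big(M^{-1}T_s^{q-1}+N^{-1}T_s^{q-2}\big).
$$

**Recent steps.** For $k\ge n-m$, put $\mu=T_s/m$ and $j=n-k-1$. Then $h_k\le2\mu\ell_n$ and $t_n-t_{k+1}\ge\mu j/2$. For positive $a\ne1$,

$$
\mu\sum_{j<m}(1+\mu j/2)^{-a}\lesssim T_s^{(1-a)_+}.
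$$

Their contribution is therefore

$$
\prec\frac{T_s^{1+q}}M+\mu\Big(1+\frac{T_s^q}M\Big).
$$

**Combining terms.** Since $T_s\le2^s$ and $T_s^q\le M$,

$$
\frac{E_n^2}{\ell_n^2}\prec4^s\Big(\frac{T_s^{-p}}{Z^2}+\frac{T_s^{q-1}}M+\frac{T_s^{q-2}}N\Big)+\frac1{Z^2}.
$$

If $2^s\le T$, then $p>2$ and $N^{1+q}\le M$ bound the right side by

$$
\frac2{Z^2}+\frac{T^{1+q}}M+\frac{T^q}N\lesssim Z^{-2}.
$$

If $2^s>T$, the parenthesis is at most $3Z^4R_*$, while $4^s\le1/(Z^6R_*)$. The right side is again $\lesssim Z^{-2}$.

Proposition 1 now gives $L(\theta_N)\le\ell_N^2\le16Z^8R_*$ w.h.p., which is the stated bound.

For the slope, take $N=\lfloor M^{1/(\tilde p+q-1)}\rfloor$. This is admissible because $\tilde p>2$. Then $R_*\eqsim N^{-\tilde p}$ and $\mathfrak f\eqsim N^{\tilde p+q}$, so the slope is

$$
\frac{\tilde p}{\tilde p+q}=1-\frac1{2\alpha+2\min(\beta,2\alpha)}.
$$

### F.3 Constant Learning Rate

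Consider the first coordinate, for which $e_{0,1}=-1$. If $Nh\le1/Z$, then $|e_{N,1}|\ge1/2$ w.h.p., because $|\xi_1(g_k)|\prec1$.

Otherwise, by (2) and Lemma 1, $e_{N,1}/h$ equals $e_{N-1,1}/h\pm\bar\xi_1(g_{N-1})$ up to an error $\prec M^{-1/2}$. The variable $\bar\xi_1(g_{N-1})$ is independent of $e_{N-1}$, and it converges in law to an atomless limit as $d\to\infty$. Thus

$$
\sup_y\Pr\big(|\bar\xi_1-y|\le2/Z\big)\to0.
$$

A union bound over the two signs gives $|e_{N,1}|\ge h/Z\ge1/(Z^2N)$ with probability tending to one. ∎
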